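# A Last-Use Proof of the Regret Bound for Online Transfer Learning in Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret theorem of Xu, Sow, Turaga and van der Schaar for selecting among diagnostic policies while adaptively clustering patient contexts. The proof examines only the last case in which each cluster uses each policy. That one decision bounds either the number of earlier uses or their total cost. No classification of policies by optimality gap is needed, and no union bound over policies or time. We obtain the stated bound for every context sequence, with the series $\sum_t t^{-2}$ replaced by 1. The same argument shows that the logarithm in the exploration schedule can be dropped.

## Introduction

A diagnosis system deployed on a new population often has little data of its own, but it can borrow policies built for related populations. Which policy works best may depend on the patient. Xu, Sow, Turaga and van der Schaar (henceforth Xu et al.) learn this dependence with a contextual bandit algorithm that refines a partition of the context space. Their main theorem bounds its regret.

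A proof of that theorem faces three difficulties: i) The costs averaged within a cluster have different means. ii) The number of costs in each average depends on earlier outcomes. iii) A new cluster inherits observations from its parent.

In this paper we handle these difficulties using an elementary identity: a policy's counter times its cost estimate is the total cost already paid for it. When the algorithm exploits a policy, that policy has the lowest estimate. A single comparison with one fixed good policy therefore bounds the cost of all its earlier uses, inherited ones included. It suffices to make this comparison at the last use.

## Related Work

The closest work is the proof sketch of Xu et al. and the analysis in (Tekin and van der Schaar 2015), which uses the same exploration threshold. There, regret is divided among exploration, suboptimal exploitation and near-optimal exploitation. This requires a gap threshold to separate the last two parts, a bound on the probability of each suboptimal choice, and a summation of those probabilities over policies and time.

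A second line of analysis works on a "clean event" on which all estimates are accurate (Slivkins 2019, Chapter 1). It is the simplest earlier method we know for such algorithms. It avoids the gap threshold but retains the union bound, and hence a logarithmic factor. Both methods bound the regret of each case separately, so they pay for the variation of the mean cost within a cluster twice: once for the selected policy and once for the best one. For cubes of side $2^{-(l-1)}$, a direct application gives the coefficient $2^{1+\alpha}LW^{\alpha/2}$. We pay once and obtain the stated coefficient $2LW^{\alpha/2}$.

Several of our ingredients are known. Looking at the last pull of an arm is standard in gap-free bandit analysis (Slivkins 2019), where it bounds that arm's gap. Controlling greedy selection through the running average of one good arm appears in (Bayati et al. 2020) and (Jedor, Louëdec, and Perchet 2021), for arms with fixed means. Our noise estimate is the classical ruin bound, proved by the martingale method of (Kingman 1964); see also (Howard et al. 2020). Our contribution is the accounting that charges a policy's entire history in a cluster to one decision. Table 1 lists the steps this removes.

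| | Three-part analysis | Clean event | This paper |
|---|---|---|---|
| Policies classified by gap | Yes | No | No |
| Union bound over policies | Yes | Yes | No |
| Separate charge for failure events | Yes | Yes | No |
| Logarithm needed in the schedule | Yes | Yes | No |
| Variation within a cluster paid | Twice | Twice | Once |

Table 1: Steps required by each method.

## Diagnosis System Model

Let $\Pi$ be a set of $K$ source policies, and number the cases in which a source policy is applied by $t=1,\dots,T$. Their contexts $\theta^t\in\Theta=[0,1]^W$ form an arbitrary fixed sequence. Random exogenous contexts are covered by conditioning on the sequence.

In case $t$ the system selects $\sigma^t\in\Pi$ and observes a cost $r^t\in[0,1]$. This normalization is implicit in Xu et al., who charge one unit per exploration and use the Chernoff-Hoeffding bound for a unit range. Let $\mathcal F_t$ be the history up to and including the selection of $\sigma^t$, and let $V_\theta(\pi)\in[0,1]$ be the mean cost of $\pi$ in context $\theta$. Thus $\mathbb E[r^t\mid\mathcal F_t]=V_{\theta^t}(\sigma^t)$. The noise and the regret of case $t$ are
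$$\xi^t=r^t-V_{\theta^t}(\sigma^t),\qquad \Delta^t=V_{\theta^t}(\sigma^t)-\min_{\pi\in\Pi}V_{\theta^t}(\pi)\in[0,1].$$
The learning regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta^t$.

## Policy Selection and Adaptive Clustering

We restate Algorithm 2 of Xu et al. A level-$l$ cluster is a dyadic cube of side $2^{-(l-1)}$, with boundaries assigned so that the clusters of each level partition $\Theta$. For a cluster $C$, let
$$I_C^t(\pi)=\{s<t:\ \theta^s\in C,\ \sigma^s=\pi\}.$$
The counter $M_C^t(\pi)$ is the size of this set. The estimate $\bar r_C^t(\pi)$ is the average of $r^s$ over it, or 0 if it is empty. Both include the cases inherited from ancestors of $C$.

**Algorithm.** Initially only $\Theta$ is active. For each case $t$:

1. Find the active cluster $C$ containing $\theta^t$, and let $l$ be its level. We say that $C$ *serves* $t$.
2. If some $\pi$ has $M_C^t(\pi)<\gamma(t,l)$, select such a policy (exploration). Otherwise select a minimizer of $\bar r_C^t$ (exploitation).
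3. Observe $r^t$. If $\sum_\pi M_C^{t+1}(\pi)\ge\zeta(l)$, replace $C$ by its $2^W$ subcubes of level $l+1$.

The test in step 3 only counts the contexts that have fallen in $C$. Hence the active clusters, and the cases they serve, are not random.

Xu et al. write the exploration test with $<$ in their pseudocode and with $\le$ in their text. Our proof applies to both. It also allows level-$l$ clusters with sides shorter than $2^{-(l-1)}$, such as $2^{-l}$.

## Theoretical Performance Evaluation

### Learning regret bound

We use the smoothness condition of Xu et al., and need it only for comparing a policy with itself.

**Assumption.** *There are $L,\alpha>0$ such that $|V_\theta(\pi)-V_{\theta'}(\pi)|\le L\|\theta-\theta'\|_2^\alpha$ for all $\pi\in\Pi$ and $\theta,\theta'\in\Theta$.*

Write $Y_l(T)$ for the number of level-$l$ clusters activated up to time $T$, $Z_l(T)$ for the number still active at time $T$, and $l_{\max}(T)$ for the largest level reached.

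The proof uses two textbook facts.

- **Hoeffding's lemma** (Hoeffding 1963). If $r\in[0,1]$, then $\mathbb E[e^{\lambda(r-\mathbb E[r\mid\mathcal F])}\mid\mathcal F]\le e^{\lambda^2/8}$ for every real $\lambda$ and every $\sigma$-field $\mathcal F$.
- **Ville's inequality** (Ville 1939). A nonnegative supermartingale that starts at 1 ever reaches or exceeds $y>0$ with probability at most $1/y$.

**Theorem.** *Let $\zeta(l)=A2^{pl}$ with $A>0$. Let $\gamma(t,l)=2^{2\alpha l}g(t)$, where $g$ is nonnegative and nondecreasing and $g(2)\ge 1/2$. Then*
$$\mathrm{Reg}(T)\le\sum_{l=1}^{l_{\max}(T)}\Big[Z_l(T)K2^{2\alpha l}g(T)+Y_l(T)\Big(K+A(2LW^{\alpha/2}+2)2^{(p-\alpha)l}\Big)\Big].$$

The theorem of Xu et al. follows by taking $g(t)=\ln t$, since $\ln 2>1/2$ and $K\le K\sum_{t\ge1}t^{-2}$.

*Proof.* Suppose a level-$l$ cluster $C$ selects $\pi$ in some case that it serves. Let $\tau\le T$ be the last such case. We call $\tau$ a *last use*, and we call $I_C^\tau(\pi)$ the *record* of $(C,\pi)$. A record is *short* if its size is at most $\gamma(T,l)$, and *long* otherwise. If $C$ serves only one case, that case is a last use, and we discard the record.

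Every case is a last use or belongs to a remaining record. Since $\Delta^t\ge0$, counting a case more than once does no harm. The last uses contribute regret at most
$$K\sum_l Y_l(T).\tag{1}$$

*Short records.* Let $s$ belong to a short record of $(C,\pi)$. Let $D\subseteq C$ be the cluster that is active at time $T$ and contains $\theta^s$, and let $l'\ge l$ be its level. The record contains every case up to $s$ with context in $D$ and policy $\pi$. Its size is at most $\gamma(T,l)\le\gamma(T,l')$, so $s$ is among the first $\lfloor\gamma(T,l')\rfloor$ such cases. Counting over $D$ and $\pi$, the union of all short records has size, and hence regret, at most
$$\sum_l Z_l(T)K\gamma(T,l).\tag{2}$$

*Long records.* Fix a level-$l$ cluster $C$ that serves at least two cases. Put $\varepsilon=2^{-\alpha l}$ and $\delta=2LW^{\alpha/2}\varepsilon$. Every point of the closure $\overline C$ is within $\sqrt W2^{-l}$ of its center, so each function $\theta\mapsto V_\theta(\pi)$ varies by at most $\delta$ on $\overline C$. Let $v$ be the minimum of $V_\theta(\pi)$ over $\overline C\times\Pi$, and let $\pi^\circ$ be a policy attaining it. Then, whenever $\theta^s\in C$,
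$$V_{\theta^s}(\pi^\circ)\le v+\delta,\qquad \Delta^s\le r^s-v-\xi^s.\tag{3}$$

For each policy $\pi$ and each sign, define
$$X_t^\pm(\pi)=\sum_{s\in I_C^t(\pi)}\Big(\pm\xi^s-\frac\varepsilon2\Big),\qquad B^\pm(\pi)=\max_{1\le t\le T}X_t^\pm(\pi)\ge0.$$
Whether case $s$ enters the sum is determined by $\mathcal F_s$. Hoeffding's lemma with $\lambda=\pm4\varepsilon$ therefore shows that $\exp(4\varepsilon X_t^\pm(\pi))$ is a supermartingale starting at 1. By Ville's inequality,
$$\mathbb E B^\pm(\pi)\le\int_0^\infty e^{-4\varepsilon x}\,dx=\frac1{4\varepsilon}.\tag{4}$$

Now let $I=I_C^\tau(\pi)$ be a long record. Since $|I|>\gamma(T,l)\ge\gamma(\tau,l)\ge0$, case $\tau$ is an exploitation and $\tau\ge2$. All $K$ counters of $C$ at time $\tau$ are thus at least $\gamma(\tau,l)\ge1/(2\varepsilon^2)$. The selection rule and the first inequality in (3) give
$$\bar r_C^\tau(\pi)\le\bar r_C^\tau(\pi^\circ)\le v+\delta+\frac\varepsilon2+2\varepsilon^2B^+(\pi^\circ).$$
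The total cost of the record is exactly $|I|\,\bar r_C^\tau(\pi)$. Summing the second inequality in (3) over $I$ therefore yields
$$\sum_{s\in I}\Delta^s\le|I|\big(\bar r_C^\tau(\pi)-v\big)-\sum_{s\in I}\xi^s\le|I|\big(\delta+\varepsilon+2\varepsilon^2B^+(\pi^\circ)\big)+B^-(\pi).\tag{5}$$
This holds on every sample path, so $\tau$ need not be a stopping time.

Fewer than $\zeta(l)$ contexts fall in $C$ before the final case it serves, because $C$ was not split after the preceding case it served. This has two consequences. First, the records of $C$, which are disjoint, have total size at most $\zeta(l)$. Second, a long record can exist only if $K/(2\varepsilon^2)\le\zeta(l)$. This condition is not random, and if it fails there is nothing to bound. If it holds, we sum (5) over the long records of $C$ and apply (4). Their expected regret is at most
$$\zeta(l)\Big(\delta+\varepsilon+\frac\varepsilon2\Big)+\frac K{4\varepsilon}\le\zeta(l)(\delta+2\varepsilon)=A(2LW^{\alpha/2}+2)2^{(p-\alpha)l}.\tag{6}$$
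Summing (6) over the activated clusters and adding (1) and (2) proves the theorem. $\square$

### Exploration without a logarithm

The proof does not require $g$ to grow. The exponent that Xu et al. state for uniform arrivals can therefore be attained for all arrivals, with no logarithmic factor.

**Corollary.** *Let $\gamma(t,l)=2^{2\alpha l}/2$ and $\zeta(l)=2^{3\alpha l}$. For every context sequence,*
$$\mathrm{Reg}(T)=O\Big((K+L)\,T^{\frac{2\alpha+W}{3\alpha+W}}\Big),$$
*where the implied constant depends only on $\alpha$ and $W$.*

*Proof.* Since $Z_l(T)\le Y_l(T)$, the theorem with $g\equiv1/2$ gives
$$\mathrm{Reg}(T)\le\Big(\tfrac32K+2LW^{\alpha/2}+2\Big)\sum_lY_l(T)2^{2\alpha l}.$$
We always have $Y_l(T)\le2^{Wl}$. For $l\ge2$, the split clusters of level $l-1$ are disjoint and each contains at least $\zeta(l-1)$ contexts, so also $Y_l(T)\le2^WT2^{-3\alpha(l-1)}$.

Put $x=T^{1/(3\alpha+W)}$. Use the first bound when $2^l\le2x$ and the second otherwise. The resulting geometric series are $O(x^{2\alpha+W})$ and $O(Tx^{-\alpha})$. Both have the claimed order, because $Tx^{-\alpha}=x^{2\alpha+W}$. $\square$

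## Conclusion

We proved the regret theorem of Xu et al. by examining one decision for each cluster and policy. Short records are counted, and long records are paid for through the algorithm's own cost estimate. The only probabilistic estimate is the expectation bound (4), which already suffices when each policy is explored $\lceil 2^{2\alpha l}/2\rceil$ times in a level-$l$ cluster.

## References

Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Howard, S. R.; Ramdas, A.; McAuliffe, J.; and Sekhon, J. 2020. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys* 17:257–317. arXiv:1808.03204.

Jedor, M.; Louëdec, J.; and Perchet, V. 2021. Be greedy in multi-armed bandits. arXiv:2101.01086.

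Kingman, J. F. C. 1964. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60:359–361.

Slivkins, A. 2019. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12(1–2):1–286. arXiv:1904.07272.

Tekin, C., and van der Schaar, M. 2015. Distributed online learning via cooperative contextual bandits. *IEEE Transactions on Signal Processing* 63(14):3700–3714. arXiv:1308.4568.

Ville, J. 1939. *Étude critique de la notion de collectif*. Paris: Gauthier-Villars.

Xu, J.; Sow, D.; Turaga, D.; and van der Schaar, M. Online transfer learning for differential diagnosis determination.
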